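# SCENARIO TREE REDUCTION IN THE NESTED DISTANCE WITHIN A LOGARITHMIC FACTOR, FOR ANY NUMBER OF STAGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of approximating a finite scenario tree, in the nested distance, by a tree with at most $K$ scenarios. The problem is NP-hard, and the known multistage methods carry no guarantee relative to the optimum.

The main result is a deterministic algorithm whose error exceeds the optimum by a factor of at most $O(\min\{T,\ r^2\log 2K\})$, where $T$ is the horizon and $r$ is the order of the distance. The factor is thus constant for a fixed horizon, and logarithmic in $K$ uniformly in the horizon. The algorithm only deletes scenarios and redistributes probabilities. It is compared with all trees having at most $K$ scenarios, whatever their topology, values and probabilities. The metric on the scenarios is arbitrary, and the running time is polynomial for every fixed integer order and rational data.

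We also order the $n$ scenarios of a tree so that, for all $K$ simultaneously, the first $K$ carry a tree within a factor $O(\min\{T,\ r^2\log 2n\}^2)$ of the optimum. For finite Markov chains and stagewise additive costs, the factor $O(T)$ is attained in time polynomial in $K$ and the size of the chain.

**Key words.** Stochastic Optimization, Nested Distance, Scenario Reduction, Scenario Generation, Approximation Algorithms

**AMS subject classifications.** 90C15, 90C59, 68W25

## 1. Introduction

Multistage stochastic programs are solved on scenario trees, and the available computing resources limit the number of scenarios. One has to decide which scenarios to use, at which stages they separate, and which probabilities they receive.

Building on [13], Pflug and Pichler [14] introduced the nested distance $\mathsf{dl}_r$. They proved that it bounds the error in the optimal value of convex multistage programs with Lipschitz losses. This turns the choice of a tree into an optimization problem: given a model $\mathbb P$ and a number $K$, find a tree attaining

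$$E_K(\mathbb P):=\inf\{\mathsf{dl}_r(\mathbb P,\mathbb Q):\ \mathbb Q\text{ is a tree with at most }K\text{ scenarios}\}.\tag{1.1}$$

They regard this minimization as the purpose of tree generation. Their list of future research includes reducing a given tree and deciding where to add scenarios [14, Section 9].

For two-stage programs, (1.1) is a clustering problem of $K$-median type [5]. Rujeerapaiboon, Schindler, Kuhn and Wiesemann [17] discuss its NP-hardness, show that popular heuristics can be arbitrarily far from optimal, and give a constant-factor approximation.

Many methods are available for more stages. Heitsch and Römisch [7] merge nodes under the control of an $L^r$ distance and a filtration distance. Kovacevic and Pichler [9] fix the topology and improve values and probabilities in turn, and Mimouni et al. [12] accelerate this local method by Wasserstein barycenters. Timonina-Farkas [19] minimizes upper bounds on the nested distance. Recently Pflug and Pichler [16] optimized the branching numbers in an asymptotic upper bound, under a Lipschitz condition on the transition kernels. A numerical comparison of reduction methods is given in [8]. To our knowledge, no polynomial method has been shown to stay within a bounded multiple of $E_K(\mathbb P)$, even with only two random stages.

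The difficulty is that subtrees have to be clustered and reduced at the same time. How well a subtree represents its siblings depends on how many scenarios it may keep. One can apply a known clustering algorithm such as [10] at each stage, but the approximation factors then multiply, and the guarantee is exponential in the horizon $T$.

We show that one can compute, in polynomial time, a subtree $\mathbb Q$ of a finite tree $\mathbb P$, with new probabilities and at most $K$ scenarios, such that

$$\mathsf{dl}_r(\mathbb P,\mathbb Q)\le\min\big\{45T+1,\ \ r^2\,(102\lceil\log_2K\rceil+40)\big\}\cdot E_K(\mathbb P).\tag{1.2}$$

Here $r$ is a fixed positive integer and the data are rational. No Markov property or regularity of the kernels is assumed. The constants are not optimized, and we do not know whether the factor can be replaced by an absolute constant.

The proof has two parts. The first is a clustering step which *adds* a constant to the factor inherited from the next stage. The second avoids even this loss, except when the number of remaining scenarios falls to or below a power of two. The first part uses greedy nets together with the ellipsoid method, as in [2, 3], and a hierarchy of balls in the spirit of [11]. The second uses a variant of the heavy paths of [18].

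The paper proceeds as follows. Section 2 fixes the notation. Sections 3 and 4 develop the clustering step, and Section 5 derives the bound that is linear in $T$. Section 6 contains the main result. Section 7 draws the consequences for optimal values and for adding scenarios. Running times are verified in the Appendix.

## 2. Definitions and Problem Description

Throughout, $r\ge1$ is a fixed integer. We work with the following objects.

- **Paths.** A path is a sequence $\xi=(\xi_0,\dots,\xi_T)\in\Xi_0\times\dots\times\Xi_T$. The path space carries an arbitrary metric $d$. The choice in [14] is $d(\xi,\tilde\xi)=\sum_td_t(\xi_t,\tilde\xi_t)$.

- **Trees.** A tree is finite and rooted, with all leaves at stage $T$. A node at stage $t$ has a value in $\Xi_t$, and siblings may have equal values. The children $y$ of a node $u$ form the set $u+$ and have conditional probabilities $p(y)>0$. The leaves are the *scenarios*.

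- **Branches.** A branch at stage $t$ is a node at stage $t$ of some tree, together with its history $(\xi_0,\dots,\xi_t)$ and everything below it. We identify a node with its branch, and a tree with its root. The number of scenarios of a branch $v$ is $|v|$.

- **The nested distance.** For branches at stage $T$, let $D(u,v)$ be the $d$-distance of their paths. For branches at a common earlier stage, let
$$D(u,v)^r=\min_\pi\sum_{y\in u+}\sum_{w\in v+}\pi(y,w)\,D(y,w)^r,\tag{2.1}$$
where $\pi$ ranges over the couplings of the conditional probabilities. As an iterated Wasserstein distance, $D$ is a pseudometric on the branches of each stage. At stage $0$ it equals $\mathsf{dl}_r$ (see [15]).

- **The best error.** $E_k(u)$ is the infimum of $D(u,v)$ over *all* branches $v$ at the stage of $u$ with $|v|\le k$.

- **Reductions.** The only reduction of a leaf is the leaf itself. To reduce an inner node $u$, select some of its children and fix one reduction of each. Then assign to every child $y$ one of these reductions, denoted $q(y)$. The new branch has the history of $u$. Its children are the assigned reductions, each with the total probability of the children assigned to it.

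- **The input.** It consists of the tree $\mathbb P$, a budget $K\le|\mathbb P|$, and the numbers $d(\xi,\tilde\xi)^r$ for all pairs of scenarios. These numbers and the probabilities are rational.

A reduction is a subtree with new probabilities, and a reduction of a reduction is again a reduction.

Two inequalities follow directly from (2.1). If $\pi$ is optimal for $u$ and $v$, then for every $Y\subseteq u+$

$$\sum_{y\in Y}p(y)\min_{w\in v+}D(y,w)^r\le\sum_{y\in Y}\sum_{w\in v+}\pi(y,w)D(y,w)^r\le D(u,v)^r.\tag{2.2}$$

If $Q$ is the reduction of $u$ given by the assignment $q$, then

$$D(u,Q)^r\le\sum_{y\in u+}p(y)\,D(y,q(y))^r.\tag{2.3}$$

The two-stage theory cannot simply be applied to the paths, as the following example shows.

**Example 1.** Let $T=2$, $r=1$, $\xi_0=0$, and let $d$ be the $\ell^1$ distance. The value $\xi_1$ is $0$ or $\varepsilon$ with equal probabilities, and $\xi_2=\pm1$. The conditional probability of $\xi_2=1$ is $\frac12+\varepsilon$ in the first case and $\frac12-\varepsilon$ in the second.

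For small $\varepsilon>0$, the best two-point approximation in the Wasserstein distance uses $(\xi_1,\xi_2)=(0,1)$ and $(\varepsilon,-1)$. A tree with these two scenarios reveals $\xi_2$ at stage $1$, so its nested distance from the model is at least $1-2\varepsilon$. The tree with $\xi_1=0$, followed by $\pm1$ with equal probabilities, has nested distance $5\varepsilon/2$.

## 3. Nets Without Bias

The clustering step replaces a set of siblings by well separated representatives. This must not increase the average distance to the optimal solution, which is unknown. We therefore construct a short list of replacements such that, for *every* function, one of them does not increase its average.

Let $Y$ be a finite nonempty set in a pseudometric space $(M,D)$, with weights $p(y)>0$. Fix scales

$$0=s_0<s_1<\dots<s_{m-1}<s_m=\infty,\qquad s_i=5s_{i-1}\quad(1<i<m).$$

Here $m\ge2$, and $s_1$ is an integer power of $5$ such that $4s_1$ is smaller than every positive distance in $Y$. We take $s_{m-1}$ to be at least the diameter of $Y$.

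**Definition 3.1.** *A net system is a sequence $\nu=(\nu_1,\dots,\nu_m)$ of maps $\nu_i:Y\to Y$ such that $D(y,\nu_i(y))\le4s_i$ for all $y$, and distinct points of $Z_i:=\nu_i(Y)$ are more than $4s_i$ apart.*

In particular, $Z_m$ is a single point. No compatibility between the scales is required.

**Lemma 3.2.** *One can compute in polynomial time a list of net systems with the following property. For any functions $f_1,\dots,f_m:Y\to\mathbb R$, some $\nu$ in the list satisfies*

$$L_\nu(f):=\sum_{i=1}^m\sum_{y\in Y}p(y)\big(f_i(\nu_i(y))-f_i(y)\big)\le0.$$

*Proof.* If $f$ is known, a suitable $\nu$ is found greedily. For each $i$, take an unassigned point $z$ with the least value of $f_i$, map all unassigned points within distance $4s_i$ of $z$ to $z$, and repeat. This gives a net system with $f_i(\nu_i(y))\le f_i(y)$ for all $i$ and $y$.

Hence the polyhedron $\{f:\ L_\nu(f)\ge1\text{ for all net systems }\nu\}$ is empty, and the greedy rule is a strong separation oracle for it. Each of its inequalities has polynomial encoding length. For polyhedra given in this way, emptiness can be decided in oracle-polynomial time [6, Theorem 6.4.1].

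Run that algorithm and list the net systems returned by the oracle. The same run is valid for the polyhedron defined by the listed inequalities alone, so this polyhedron is empty too. If some $f$ had $L_\nu(f)>0$ for all listed $\nu$, a large multiple of $f$ would lie in it. □

**Remark 1.** There is a simple randomized substitute, a weighted form of the pivot rule of [1]. In the greedy rule, draw $z$ from the unassigned points with probability proportional to $p(z)$. In each round, $p(y)$ times the probability of mapping $y$ to $z$ is symmetric in $y$ and $z$. Hence $L_\nu(f)$ has expectation zero for every $f$.

## 4. Clustering with an Additive Loss

We now treat a single node. The points of $Y$ stand for its children, and $S(y,l)$ for the error with which the child $y$ can be represented by $l$ scenarios.

Let $Y$ and $p$ be as in Section 3, let $k\ge0$ be an integer, and let $\alpha\ge1$. Numbers $S(y,l)\in[0,\infty]$ are given for $y\in Y$ and $l=0,\dots,k$, at least one of them finite for each $y$.

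**Definition 4.1.** *Points $v_1,\dots,v_n\in M$, $n\ge1$, are admissible if there are integers $k_1,\dots,k_n\ge0$ with sum at most $k$ such that*

$$S(y,k_b)\le\alpha\,D(y,v_b)\qquad(y\in Y,\ b=1,\dots,n).$$

**Theorem 4.2 (Additive loss).** *From $\alpha$, $p$, $S$ and the distances within $Y$ one can compute a nonempty set $F\subseteq Y$ and integers $l(z)\ge0$ with $\sum_{z\in F}l(z)\le k$ and $S(z,l(z))<\infty$, such that*

$$\sum_{y\in Y}p(y)\min_{z\in F}\big(D(y,z)+S(z,l(z))\big)^r\le(\alpha+45)^r\sum_{y\in Y}p(y)\min_bD(y,v_b)^r\tag{4.1}$$

*for all admissible points $v_1,\dots,v_n$. The time is polynomial in $k$ and the size of the data.*

*Proof.* For $a\in[0,\infty]$ put

$$\ell_i(a):=\min\{a,s_i\}^r-\min\{a,s_{i-1}\}^r .$$

These functions are nonnegative and nondecreasing, and $\sum_{i=1}^m\ell_i(a)=a^r$.

*Step 1: An auxiliary problem.* Fix a net system $\nu$. Form a hierarchy with vertices $(z,i)$, where $z\in Z_i$. For $i<m$, the parent of $(z,i)$ is $(z',i+1)$, where $z'$ is a point of $Z_{i+1}$ nearest to $z$. Thus $D(z,z')\le4s_{i+1}$.

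A *selection* marks some vertices and gives each marked vertex a budget $l\ge0$, with total at most $k$. A vertex $(z,i)$ marked with budget $l$ has the *level* $S(z,l)/\alpha$. Let $\mu(z,i)$ be the least level of a marked vertex at or below $(z,i)$, and $\infty$ if there is none. The cost of the selection is

$$C:=\sum_{i=1}^m\sum_{y\in Y}p(y)\,\ell_i\big(\mu(\nu_i(y),i)\big).\tag{4.2}$$

Marking the root suitably gives a finite cost.

The cost is a sum of one term per vertex, and this term depends only on $\mu$ at that vertex. It can therefore be minimized exactly by dynamic programming. For each vertex, each total budget and each of the at most $|Y|(k+1)+1$ values of $\mu$, store the least cost of the subhierarchy. Its children and its own mark are combined one at a time, by adding budgets and taking minima of levels.

The algorithm does this for every net system in the list of Lemma 3.2 and keeps a cheapest selection. Marks of infinite level are dropped. The set $F$ consists of the points $z$ occurring in marked vertices. If $z$ occurs several times, $l(z)$ is the budget with the least $S(z,l)$.

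*Step 2: The left side of (4.1) is at most $(\alpha+45)^rC$.* Fix $y$, and let $i$ be the least index with $\mu:=\mu(\nu_i(y),i)<s_i$. It exists because $C<\infty$. Put $h(y):=\max\{s_{i-1},\mu\}$. For $j<i$ the term $\ell_j$ belonging to $y$ takes its maximal value $s_j^r-s_{j-1}^r$. Hence

$$\sum_{j=1}^m\ell_j\big(\mu(\nu_j(y),j)\big)\ge s_{i-1}^r+\ell_i(\mu)=h(y)^r,$$

and so $\sum_yp(y)h(y)^r\le C$.

Some marked vertex at or below $(\nu_i(y),i)$ provides a point $z\in F$ with $S(z,l(z))\le\alpha\mu$. We claim that $D(y,z)\le45s_{i-1}$. For $i=1$ we have $z=\nu_1(y)$, and the distance is zero by the choice of $s_1$. For $i=m$ it is at most the diameter of $Y$. In the remaining cases

$$D(y,z)\le4s_i+4(s_i+s_{i-1}+\dots+s_2)\le9s_i=45s_{i-1}.$$

Thus $D(y,z)+S(z,l(z))\le(\alpha+45)h(y)$, as required.

*Step 3: The vertices close to a point form a chain.* Fix $v\in M$ and consider the vertices $(z,i)$ with $D(z,v)<s_i$. By separation there is at most one for each $i$. Let $(z,i)$ and $(z',j)$ be two of them, with $i<j$. We claim that the second is an ancestor of the first.

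This is clear for $j=m$. Otherwise let $(z'',j-1)$ be the vertex at scale $j-1$ on the way from $(z,i)$ to the root. Then

$$D(z'',z')<4(s_{i+1}+\dots+s_{j-1})+s_i+s_j<2s_j.$$

Every other point of $Z_j$ is more than $4s_j$ from $z'$, hence more than $2s_j$ from $z''$. So $(z',j)$ is the parent of $(z'',j-1)$.

*Step 4: A cheap selection exists.* Let $v_1,\dots,v_n$ be admissible. Put $e(y):=\min_bD(y,v_b)$, and fix an index $b(y)$ attaining the minimum. Apply Lemma 3.2 to $f_i(y)=\ell_i(e(y))$. Some listed $\nu$ then satisfies

$$\sum_{i=1}^m\sum_{y}p(y)\,\ell_i\big(e(\nu_i(y))\big)\le\sum_yp(y)\,e(y)^r.\tag{4.3}$$

For each $b$, the vertices $(z,i)$ with $b(z)=b$ and $e(z)<s_i$ lie on a chain, by Step 3. If there are any, mark the lowest one with budget $k_b$. Different indices $b$ mark different vertices, and the total budget is at most $k$. We show that every vertex satisfies

$$\ell_i(\mu(z,i))\le\ell_i(e(z)).\tag{4.4}$$

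- If $e(z)\ge s_i$, the right side is the maximum of $\ell_i$.
- If $(z,i)$ is marked, admissibility gives $\mu(z,i)\le e(z)$.
- Otherwise some marked vertex $(\tilde z,j)$ with $j<i$ lies below $(z,i)$. Then $\mu(z,i)\le e(\tilde z)<s_j\le s_{i-1}$, and the left side is zero.

By (4.2), (4.3) and (4.4), this selection costs at most $\sum_yp(y)e(y)^r$. The selection found by the algorithm costs no more, and Step 2 gives (4.1). □

## 5. The Backward Recursion

Applying Theorem 4.2 at every node gives the first half of (1.2).

**Theorem 5.1.** *One can compute in polynomial time a reduction $\mathbb Q$ of $\mathbb P$ with at most $K$ scenarios and*

$$\mathsf{dl}_r(\mathbb P,\mathbb Q)\le(45T+1)\,E_K(\mathbb P).$$

*Proof.* Put $\gamma_t:=1+45(T-t)$. For each node $u$ at stage $t$ and each $k=1,\dots,K$ we compute a reduction $Q(u,k)$ with at most $k$ scenarios and $D(u,Q(u,k))\le\gamma_tE_k(u)$. For a leaf take $Q(u,k)=u$.

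For $t<T$ apply Theorem 4.2 with

$$Y=u+,\qquad\alpha=\gamma_{t+1},\qquad S(y,0)=\infty,\qquad S(y,l)=D(y,Q(y,l))\quad(l\ge1).$$

Assign each child to the nearest of the branches $Q(z,l(z))$, $z\in F$. This defines $Q(u,k)$.

Let $v$ be any branch at stage $t$ with $|v|\le k$. Its children $w$ are admissible with the budgets $|w|$, because $S(y,|w|)\le\alpha E_{|w|}(y)\le\alpha D(y,w)$. Now (2.3), the triangle inequality, (4.1) and (2.2) give $D(u,Q(u,k))\le(\alpha+45)D(u,v)$. Take the infimum over $v$. □

The same recursion covers two other common forms of the problem. In the first, the model may have exponentially many scenarios.

**Corollary 1 (Generation from a Markov chain).** *Let $\mathbb P$ be the tree of a Markov chain with a fixed initial state and finitely many states per stage, each carrying a value. Let $d(\xi,\tilde\xi)^r=\sum_td_t(\xi_t,\tilde\xi_t)^r$, with rational transition probabilities and rational values of $d_t^r$ between states. Then the tree of Theorem 5.1 can be computed in time polynomial in $K$ and the size of the chain.*

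*Proof.* Let $D$ count only the stages from $t$ onward. That is, put $D=d_T$ at stage $T$, and add the $r$-th power of the $d_t$-distance of the current values to the right side of (2.1). This is again a pseudometric, by Minkowski's inequality, and it equals $\mathsf{dl}_r$ at stage $0$.

Inequality (2.2) persists because the new term is nonnegative. Inequality (2.3) persists because a reduction keeps the value of its root. All distances and tables now depend on a node only through its stage and state, so they are computed once per state. □

**Corollary 2 (Prescribed branching).** *Let $1\le b_1,\dots,b_T\le|\mathbb P|$. Consider the trees in which every node at stage $t-1$ has at most $b_t$ children. One can compute in polynomial time a reduction of $\mathbb P$ in this class whose error is at most $45T+1$ times the infimum over the class.*

*Proof.* Store one reduction $Q(y)$ per node. At a node of stage $t-1$ use $k=b_t$, $S(y,0)=\infty$ and $S(y,l)=D(y,Q(y))$ for $l\ge1$. The children of a competitor are admissible with budget $1$ each. The rest of the proof of Theorem 5.1 is unchanged. □

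## 6. A Bound Independent of the Horizon

The recursion of Section 5 allows for a loss at every stage, even where the competitor hardly branches. The main theorem removes this dependence on $T$.

**Theorem 6.1 (Reduction within a logarithmic factor).** *Let $r\ge1$ be a fixed integer. There is a deterministic polynomial-time algorithm which, given a finite tree $\mathbb P$ and a budget $K$ as in Section 2, returns a reduction $\mathbb Q$ with at most $K$ scenarios and*

$$\mathsf{dl}_r(\mathbb P,\mathbb Q)\le\gamma(T,K)\,E_K(\mathbb P),\qquad\gamma(T,K):=\min\big\{45T+1,\ r^2(102\lceil\log_2K\rceil+40)\big\}.$$

The algorithm again computes reductions $Q(u,k)$ with at most $k$ scenarios, for all nodes $u$ of $\mathbb P$. We write $S(u,k):=D(u,Q(u,k))$. The induction now runs over the budget, which doubles in each phase.

**Proposition 6.2 (Doubling).** *Let $\kappa\ge1$ and $a\ge40r^2$ be integers. Suppose reductions are given with $S(u,k)\le aE_k(u)$ for all nodes $u$ and all $k\le\kappa$. Then one can compute, in time polynomial in $\kappa$ and the input size, reductions with*

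$$S(u,k)\le(a+102r^2)\,E_k(u)$$

*for all $u$ and all $k\le2\kappa$.*

Call a branch *light* if it has at most $\kappa$ scenarios, and *heavy* otherwise. A competitor with at most $2\kappa$ scenarios has at most one heavy child. Its heavy nodes therefore form a path, which may be very long, and no loss may accumulate along it.

The algorithm follows a path of $\mathbb P$ and merges certain siblings into it unconditionally. Its other choices are compared by a score which omits the cost of these mergers. That cost is accounted for jointly over many stages, by means of an intermediate tree.

**Constants.** Put

$$A=40r^2,\qquad\rho=5r,\qquad\alpha=a+A+8,\qquad\beta=\alpha+45,\qquad\lambda=\frac{r(\rho+6)\beta^{r-1}}{\rho^r-1}.$$

Then

$$\lambda(\rho+5)^r\le A\beta^{r-1},\tag{6.1}$$
$$\beta^r+\lambda\le(\beta+3)^r,\tag{6.2}$$
$$\beta^r-\lambda(\rho^r-1)\le(\beta-\rho-6)^r,\tag{6.3}$$
$$\beta+\rho+5\le2\alpha.\tag{6.4}$$

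For (6.1), use $(\rho+5)^r/(\rho^r-1)\le\frac54(1+\frac1r)^r\le3.4$ and $r(\rho+6)\le11r^2$. Inequalities (6.2) and (6.3) follow from the tangent of $x^r$ at $\beta$, together with $(\rho+6)/(\rho^r-1)\le11/4$ and $\beta>\rho+6$. Finally, (6.4) holds because $\alpha\ge80r^2+8\ge5r+50$.

**Merging at one node.** The procedure $\operatorname{Merge}(u,Y,B,k)$ takes an inner node $u$, a set $Y\subseteq u+$, a reduction $B$ of some child $x$, and a budget $k\ge0$. We allow $x\in Y$ only if $B=Q(x,\kappa)$. The branch $B$ may also be absent, and then $Y=u+$ and $k\ge1$.

For $y\in Y$ and $0\le l\le k$ define the option

$$O(y,l):=\begin{cases}B&\text{if }l=0\text{ or }y=x,\\Q(y,\min\{l,\kappa\})&\text{otherwise.}\end{cases}$$

Apply Theorem 4.2 to $Y$ with the factor $\alpha$, the budget $k$ and the numbers $D(y,O(y,l))$. If $B$ is absent, the number for $l=0$ is $\infty$. Assign each $y\in Y$ to the nearest of the options $O(z,l(z))$, $z\in F$, and assign all other children to $B$. If $Y$ is empty, all children are assigned to $B$.

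At most one reduction of each child is used. The result is therefore a reduction of $u$, with at most $k+|B|$ scenarios (at most $k$ if $B$ is absent). Its *cost* is

$$\Gamma:=\sum_{y\in Y}p(y)D(y,q(y))^r.$$

**Lemma 6.3.** *Let $v$ be a branch at the stage of $u$, and let $\pi$ be optimal in (2.1). Suppose that the light children of $v$ have at most $k$ scenarios in total, and that every heavy child $h$ of $v$ satisfies $D(y,B)\le\alpha D(y,h)$ for all $y\in Y$. Then*

$$\Gamma\le\beta^r\sum_{y\in Y}\sum_{w\in v+}\pi(y,w)D(y,w)^r.$$

*Proof.* Give a heavy child the budget $0$ and a light child $w$ the budget $|w|$. For light $w$ and $y\neq x$ we have $S(y,|w|)\le aD(y,w)$. If $x\in Y$, then $D(x,B)=S(x,\kappa)\le aE_\kappa(x)\le aD(x,w)$. So the children of $v$ are admissible, and (4.1) and (2.2) apply. □

**Merging along a path.** For a node $z$, every node $u$ on the path from $z$ to the root, and $\kappa<k\le2\kappa$, we define a reduction $Q_z(u,k)$ and a *score* $\Psi_z(u,k)$. The recursion starts with

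$$Q_z(z,k):=Q(z,k),\qquad\Psi_z(z,k):=S(z,k).$$

For $u\ne z$, let $x$ be the child of $u$ on the way to $z$. The *near* children form the set

$$N:=\{y\in u+:\ a\,D(y,x)\le3S(y,\kappa)\},\tag{6.5}$$

which contains $x$. The other children are *far*. For each $k'$ with $\kappa<k'\le k$, run

$$\operatorname{Merge}\big(u,\ (u+)\setminus N,\ Q_z(x,k'),\ k-k'\big).$$

Give the result the score $\big(p(N)\,\Psi_z(x,k')^r+\Gamma\big)^{1/r}$, where $p(N)=\sum_{y\in N}p(y)$. Then $Q_z(u,k)$ is a result of least score, and $\Psi_z(u,k)$ is this score.

**The new tables.** The nodes are processed backward in time, and at each node the budgets $k=\kappa+1,\dots,2\kappa$ in increasing order. For a leaf, $Q(u,k)=u$. For an inner node, $Q(u,k)$ is the branch closest to $u$ among

- (i) $Q(u,k-1)$;
- (ii) $\operatorname{Merge}(u,u+,\text{absent},k)$;
- (iii) $\operatorname{Merge}(u,u+,Q(x,\kappa),k-\kappa)$, for all $x\in u+$;
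- (iv) $Q_z(u,k)$, for all proper descendants $z$ of $u$.

All of these have at most $k$ scenarios and use only entries computed earlier.

**The intermediate tree.** The branch $R_z(u)$ carries out only the unconditional mergers. It is needed only for the analysis. Put $R_z(z):=z$. For $u\ne z$, the children of $R_z(u)$ are $R_z(x)$, with probability $p(N)$, and the far children of $u$, unchanged. Couple $R_z(x)$ with $Q_z(x,k')$ and each far child $y$ with $q(y)$. Induction along the path then gives

$$D\big(R_z(u),Q_z(u,k)\big)\le\Psi_z(u,k).\tag{6.6}$$

Note that $R_z(u)$ depends neither on $k$ nor on the choices made according to the score.

**Lemma 6.4 (Invariant).** *Let $u$ be a node of $\mathbb P$, and let $v$ be any branch at the same stage with $\kappa<|v|\le2\kappa$. Put $k=|v|$ and $\varepsilon=D(u,v)$. There is a node $z$, equal to $u$ or below it, such that $\eta:=D(R_z(u),v)$ and $\Psi:=\Psi_z(u,k)$ satisfy*

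$$\eta\le\rho\,\varepsilon\qquad\text{and}\qquad\Psi^r+\lambda\eta^r\le(\beta^r+\lambda)\,\varepsilon^r.\tag{6.7}$$

*Proof.* For $z=u$ we have $\eta=\varepsilon$ and $\Psi=S(u,k)$. So the assertion holds whenever

$$S(u,k)\le\beta\varepsilon.\tag{6.8}$$

We use backward induction on the stage. At stage $T$ no branch is heavy, and there is nothing to prove. At an earlier stage let $\pi$ be optimal for $u$ and $v$.

*Case 1: All children of $v$ are light.* Candidate (ii), Lemma 6.3 and (2.3) give (6.8).

In the remaining cases $v$ has exactly one heavy child $h$. Let $x$ be a child of $u$ closest to $h$, and put $\varepsilon':=D(x,h)$. Thus

$$\varepsilon'\le D(y,h)\qquad(y\in u+).\tag{6.9}$$

*Case 2: Some child $y_0$ of $u$ satisfies $S(y_0,\kappa)\le(a+A)\varepsilon'$ and $D(y_0,h)\le7\varepsilon'$.* Put $B=Q(y_0,\kappa)$. By (6.9), every child $y$ satisfies

$$D(y,B)\le D(y,h)+7\varepsilon'+(a+A)\varepsilon'\le\alpha D(y,h).$$

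The light children of $v$ have $k-|h|<k-\kappa$ scenarios in total. Candidate (iii), Lemma 6.3 and (2.3) give (6.8).

*Case 3: There is no such child.* Let $N$ be the set (6.5) for this $x$. We first show that

$$S(y,\kappa)>(a+A)\varepsilon'\quad\text{for near }y,\qquad D(y,h)\ge2\varepsilon'\quad\text{for far }y.\tag{6.10}$$

Suppose a near $y$ violates the first inequality. Since $A\le a$, we get $D(y,x)\le6\varepsilon'$ and $D(y,h)\le7\varepsilon'$, so Case 2 would apply. Next suppose $D(y,h)<2\varepsilon'$. Then $D(y,x)<3\varepsilon'$, and $S(y,\kappa)>a\varepsilon'$ because Case 2 does not apply. Hence $y$ is near. This proves (6.10).

Apply the induction hypothesis to $x$ and $h$. It yields a node $z$ such that $\eta':=D(R_z(x),h)$ and $\Psi':=\Psi_z(x,|h|)$ satisfy

$$\eta'\le\rho\varepsilon',\qquad(\Psi')^r+\lambda(\eta')^r\le(\beta^r+\lambda)(\varepsilon')^r.\tag{6.11}$$

Define $\eta$ and $\Psi$ with the same $z$, and put $B=Q_z(x,|h|)$. By (6.6), (6.11) and (6.2),

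$$D(h,B)\le\eta'+\Psi'\le(\rho+\beta+3)\varepsilon'.$$

For far $y$, (6.10) and (6.4) now give

$$D(y,B)\le\Big(1+\frac{\rho+\beta+3}2\Big)D(y,h)\le\alpha D(y,h).$$

Lemma 6.3 therefore applies to the call with $k'=|h|$. Since $\Psi$ is the least score,

$$\Psi^r\le p(N)(\Psi')^r+\beta^r\sum_{y\notin N}\sum_{w\in v+}\pi(y,w)D(y,w)^r.\tag{6.12}$$

We estimate $\Psi$ and $\eta$ together. For $y\in u+$ and $w\in v+$ write $c=D(y,w)$, and define

$$(\psi,\theta):=\begin{cases}(\beta c,\ c)&\text{if }y\text{ is far},\\(\Psi',\ \eta')&\text{if }y\text{ is near and }w=h,\\(\Psi',\ \eta'+5c)&\text{if }y\text{ is near and }w\text{ is light}.\end{cases}$$

In the third case $c\ge E_\kappa(y)\ge S(y,\kappa)/a$. Hence (6.5) and (6.10) give

$$D(x,y)\le3c,\qquad\varepsilon'\le\frac a{a+A}\,c,\tag{6.13}$$

and consequently $D(R_z(x),w)\le\eta'+\varepsilon'+D(x,y)+c\le\theta$.

Replacing each near $y$ by $R_z(x)$ turns $\pi$ into a coupling of the children of $R_z(u)$ and $v$. In all three cases the coupled branches are at distance at most $\theta$. Together with (6.12) we obtain

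$$\Psi^r\le\sum_{y,w}\pi(y,w)\,\psi^r,\qquad\eta^r\le\sum_{y,w}\pi(y,w)\,\theta^r.\tag{6.14}$$

We claim that every pair $(y,w)$ satisfies

$$\theta\le(\rho+5)c,\qquad\psi^r+\lambda\theta^r\le(\beta^r+\lambda)c^r.\tag{6.15}$$

In the first case this is immediate. In the second it follows from (6.9) and (6.11). In the third, (6.11) and (6.13) give $\theta\le(\rho+5)c$ and

$$\psi^r\le\frac a{a+A}\,(\beta^r+\lambda)c^r.$$

By (6.1) and $\beta\ge a+A$ we also have

$$\lambda\theta^r\le A\beta^{r-1}c^r\le\frac A{a+A}\,(\beta^r+\lambda)c^r.$$

Adding the two inequalities proves (6.15).

Since $\sum\pi(y,w)c^r=\varepsilon^r$, the estimates (6.14) and (6.15) yield

$$\eta\le(\rho+5)\varepsilon,\qquad\Psi^r+\lambda\eta^r\le(\beta^r+\lambda)\varepsilon^r.$$

If $\eta\le\rho\varepsilon$, this is (6.7). If $\eta>\rho\varepsilon$, the score must be correspondingly smaller. Indeed, by (6.3),

$$\Psi^r\le\big(\beta^r-\lambda(\rho^r-1)\big)\varepsilon^r\le(\beta-\rho-6)^r\varepsilon^r.$$

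Candidate (iv) and (6.6) then give

$$S(u,k)\le D(u,v)+\eta+\Psi\le\varepsilon+(\rho+5)\varepsilon+(\beta-\rho-6)\varepsilon=\beta\varepsilon.$$

This is (6.8), so the assertion holds with $u$ in place of $z$. □

*Proof of Proposition 6.2.* Let $\kappa<k\le2\kappa$, and let $v$ be a branch at the stage of $u$ with $|v|\le k$. By candidate (i), $S(u,\cdot)$ is nonincreasing on $\{\kappa,\dots,2\kappa\}$.

If $v$ is light, then $S(u,k)\le S(u,\kappa)\le aD(u,v)$. If $v$ is heavy, take $z$ from Lemma 6.4. By (6.6), (6.7) and (6.2),

$$S(u,k)\le D\big(u,Q_z(u,|v|)\big)\le\varepsilon+\eta+\Psi\le(\beta+\rho+4)\,D(u,v).$$

Finally, $\beta+\rho+4=a+40r^2+5r+57\le a+102r^2$. The running time is verified in the Appendix. □

*Proof of Theorem 6.1.* Let $Q(u,1)$ be the best reduction of $u$ to one of its own scenarios. If $|v|=1$, then $D(u,v)$ is the $L^r$ norm of the distance from a random scenario below $u$ to the path of $v$. Some scenario below $u$ therefore lies within $D(u,v)$ of that path. The triangle inequality gives $S(u,1)\le2E_1(u)$.

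Start with $\kappa=1$ and $a=40r^2$, and apply Proposition 6.2 $\lceil\log_2K\rceil$ times. At the root this gives the factor $r^2(102\lceil\log_2K\rceil+40)$. Return the better of this tree and the tree of Theorem 5.1. □

**Remark 2.** The theorem also has content apart from computation. Deleting scenarios is never worse, by more than the factor $\gamma(T,K)$, than designing a new tree with freely chosen values. For a single random stage, sharp comparisons of this kind are given in [17].

## 7. Relation to Multistage Optimization and Scenario Generation

Let $\operatorname{val}(\mathbb P)$ be the infimum of $\mathbb EH(\xi,x)$ over the nonanticipative decisions $x$ in a convex set. Assume that $H$ is convex in $x$ and $L$-Lipschitz in $\xi$ for $d=\sum_td_t$. Then $|\operatorname{val}(\mathbb P)-\operatorname{val}(\mathbb Q)|\le L\cdot\mathsf{dl}_r(\mathbb P,\mathbb Q)$ by [14, Theorem 6.1]. The tree $\mathbb Q$ of our Theorem 6.1 therefore satisfies

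$$|\operatorname{val}(\mathbb P)-\operatorname{val}(\mathbb Q)|\le\gamma(T,K)\cdot L\,E_K(\mathbb P)$$

for all such programs simultaneously. Here $L\,E_K(\mathbb P)$ is the best bound that this stability theorem can provide with $K$ scenarios.

The output also certifies a lower bound: no tree with $K$ scenarios has error below $\mathsf{dl}_r(\mathbb P,\mathbb Q)/\gamma(T,K)$. The whole curve $K\mapsto E_K(\mathbb P)$, which relates the size of a model to its quality, is thus computable up to this factor.

We turn to the question of where to add scenarios. The trees for different budgets can be made nested, so that a scenario once chosen is never given up. For a single random stage this is the online median problem [11]. Our proof adapts its doubling argument (cf. [4]).

**Theorem 7.1 (One order for all budgets).** *Let $n=|\mathbb P|$ and $\gamma=\gamma(T,n)$. One can compute in polynomial time an order of the scenarios of $\mathbb P$, and for each $K\le n$ a reduction $\mathbb Q_K$ using only scenarios among the first $K$, such that*

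$$\mathsf{dl}_r(\mathbb P,\mathbb Q_K)\le4\gamma(\gamma+1)\,E_K(\mathbb P).$$

*Proof.* Write $E_K=E_K(\mathbb P)$. For a reduction $R$ of $\mathbb P$, let $\operatorname{Red}(R,K)$ be the output of Theorem 6.1 for $R$, or $R$ itself if $|R|\le K$. Since $E_K(R)\le D(\mathbb P,R)+E_K$,

$$D\big(\mathbb P,\operatorname{Red}(R,K)\big)\le(1+\gamma)D(\mathbb P,R)+\gamma E_K.\tag{7.1}$$

Let $K_0$ be the least $K$ for which $\operatorname{Red}(\mathbb P,K)$ has error zero, and let $R_0$ be this tree. If $K_0>1$, put

$$\tau_1:=D\big(\mathbb P,\operatorname{Red}(\mathbb P,K_0-1)\big)>0,\qquad\tau_{i+1}:=2(1+\gamma)\tau_i.$$

For $i\ge1$, let $K_i$ be the least $K$ with $D(\mathbb P,\operatorname{Red}(R_{i-1},K))\le\tau_i$, and let $R_i$ be the corresponding tree. Then $K_i\le K_{i-1}$. Stop when $K_i=1$. This happens at the latest when $\tau_i$ exceeds the diameter of the scenario set, hence after polynomially many steps.

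The scenario sets of $R_0,R_1,\dots$ decrease. List the scenario of the last tree first, then the additional scenarios of the preceding tree, and so on, and finally the rest. Let $\mathbb Q_K$ be the first $R_i$ with $K_i\le K$.

For $K\ge K_0$ the error is zero. For $K_1\le K<K_0$ it is at most $\tau_1\le\gamma E_{K_0-1}\le\gamma E_K$. For $K_{i+1}\le K<K_i$ with $i\ge1$, the minimality of $K_i$ and (7.1) give

$$\tau_i<(1+\gamma)D(\mathbb P,R_{i-1})+\gamma E_K\le\frac{\tau_i}2+\gamma E_K.$$

The error is then at most $\tau_{i+1}\le4\gamma(1+\gamma)E_K$. □

## 8. Summary and Outlook

The best approximation of a finite tree by $K$ scenarios, in the nested distance of fixed integer order $r$, can be found in polynomial time up to a factor $O(\min\{T,\ r^2\log2K\})$. The budget is never exceeded, and the algorithm chooses the topology itself. For each fixed horizon the multistage problem thus admits a constant-factor approximation, as the two-stage problem does. For long horizons the factor is at most logarithmic in the number of scenarios kept.

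**Future Research**

*An absolute constant.* We have not proved that the factor must grow with $T$ or $K$. It is open whether a polynomial algorithm can achieve a constant independent of both.

*Markov models.* Section 6 enumerates the paths of the input tree. For a chain given by its transition matrices we obtain only the factor of Corollary 1.

*Implementation.* The algorithm was designed for its guarantee and has not been tested numerically. Its output can serve as the starting point of a descent method such as [9, 12], and any step that decreases the nested distance preserves the bound.

## Appendix A

We verify that all computations take polynomial time. Distances and scores are stored through their $r$-th powers.

*Encoding lengths.* Let $\Delta$ be a common denominator of the conditional probabilities of $\mathbb P$, and $\Delta'$ one of the numbers $d^r$. (For Corollary 1, use the transition probabilities and the numbers $d_t^r$.) Both have polynomial encoding length.

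The conditional probabilities of a reduction are sums of original ones, hence multiples of $1/\Delta$. Each transportation problem (2.1) then has an optimal solution with entries in $\Delta^{-1}\mathbb Z$. By backward induction, all computed values $D^r$, $\Gamma$ and $\Psi^r$ at stage $t$ are multiples of $1/(\Delta'\Delta^{T-t})$. They are bounded by the largest value of $d^r$ on pairs of scenarios. So they have polynomial encoding length, and the number $m$ of scales in Section 3 is polynomial.

The constants $a$ and $\alpha$ are integers, and the finite scales $s_i$ are rational. Every comparison made by the algorithms, including (6.5), is therefore a comparison of rational $r$-th powers. The finite costs (4.2) are rational as well.

*Number of operations.* A nested distance is computed by solving one transportation problem for each pair of nodes at a common stage. Let $n_0$ be the number of nodes of $\mathbb P$.

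Theorem 5.1 calls the algorithm of Theorem 4.2 at most $n_0K$ times. One phase of Section 6 considers at most $n_0T$ pairs $(z,u)$ and at most $\kappa^2$ pairs $(k,k')$, and makes $O(n_0\kappa)$ further calls for candidates (ii) and (iii). All phases together thus make $O(n_0TK^2)$ calls of Merge. Each call needs polynomially many nested distances and one application of Theorem 4.2.
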